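# Approximating the Gain from Bundling: Lift Guarantees for Small Bundles under Log-Concave Demand

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A seller adds discounted bundles to a catalog whose list prices remain available. We ask how much *lift*, or profit beyond that of the list prices, is attainable, and how large the bundles must be. **Methodology:** The consumer has additive, independent valuations whose densities are log-concave above cost, as in the binary logit model. Costs and the number of products are arbitrary. We compare bundle menus with optimal mechanisms, including lotteries.

**Academic and Practical Relevance:** Existing approximation guarantees concern total revenue, and a policy can satisfy them while producing no lift. We bound the lift itself. **Results:** A product's markup index is its relative margin times its price elasticity. If every index is at least $1/k$, bundles of at most $k+1$ products earn a $C^{-k}$ fraction of the optimal lift, where $C$ is an absolute constant. Bundles of at most $k$ products may earn none. Suppose next that list prices are optimal for separate selling and that each product's deadweight loss is at least a third of its profit. Then discounts on pairs earn a constant fraction of the entire gap between the unrestricted optimal mechanism and separate selling. This fraction is $1-O(\lambda)$, where $\lambda$ is the expected number of products bought at list prices. **Managerial Implications:** Under these assumptions, markups determine the bundle size needed for a constant share of the lift, and the size of the catalog does not. A single recommended bundle can miss almost all of the lift.

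*Key words:* pricing and revenue management, mixed bundling, cross-selling, mechanism design, approximation algorithms

## 1. Introduction

Ettl et al. (2019) study a seller who shows each online shopper a discounted bundle while keeping every product on sale at its list price. They measure success by the lift over existing prices, which they estimate at 2–7% on industry data. Their analytical guarantee concerns a different quantity, total revenue. In their unconstrained retail experiment, historical prices with no bundle already collect 88.2% of the clairvoyant benchmark. Any revenue guarantee below that level is met there by doing nothing.

The same gap runs through the theory of multi-product pricing. Simple mechanisms are known to approximate total revenue, and a small bundle discount is known to improve on separate selling. Neither fact tells a seller whether simple discounts recover a meaningful share of the *available improvement*. That improvement is the difference of two nearly equal quantities, and the larger is the value of a multidimensional screening problem.

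We approximate this difference directly for a consumer with independent, log-concave valuations. The distributions may depend on the shopper's profile, so the results apply to each personalized offer. They also address two design choices of Ettl et al.: offering a single bundle and, in their airline study, limiting it to three products.

### 1.1. Contributions

All of our positive results assume additive, independent valuations with log-concave densities above cost.

1. **A lift guarantee for any number of products.** If every markup index is at least $1/k$, an explicit random menu of bundles with at most $k+1$ products earns a $C^{-k}$ fraction of the lift of any mechanism that keeps list prices available (Theorem 1). The size $k+1$ is best possible. For arbitrary list prices, the bound holds up to an additive error of $1/k$ times the list-price profit.

2. **The size of the gain from bundling.** Suppose list prices are optimal for separate selling and each deadweight loss is at least a third of the product's profit. The second condition holds for logit demand with purchase probabilities at most $1/2$. We determine the gain of the unrestricted optimal mechanism up to absolute constants, and show that pairs attain it up to such a constant (Theorem 2).

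3. **Exact and asymptotically exact solutions.** If the markup indices sum to more than one, and no proper subset of them does, a single bundle is optimal among mechanisms that keep list prices available (Theorem 3). In the setting of item 2, pricing each pair as though no other product existed earns a $1-O(\lambda)$ fraction of the unrestricted gain (Theorem 4).

### 1.2. Literature Review

Two lines of work are closest. The first asks when bundling helps. McAfee et al. (1989) show that mixed bundling beats separate selling for two independent products. Armstrong (2013) gives elasticity conditions under which a small two-product discount is profitable, and our first-order condition for one bundle is of that kind. Mikami (2026) studies when separate selling is optimal for finitely supported valuations. Armstrong (1999) and Bakos and Brynjolfsson (1999) extract almost all surplus when a law of large numbers applies, the opposite regime from Theorem 4. Chu et al. (2011) compare simple schemes numerically. In operations, Netessine et al. (2006) study two-product cross-selling, and Golrezaei et al. (2014) and Ettl et al. (2019) bound total revenue under inventory constraints.

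The second line approximates optimal revenue. Following Hart and Nisan (2017) and Li and Yao (2013), Babaioff et al. (2020) prove that the better of separate selling and pure bundling is a 6-approximation. Ma and Simchi-Levi (2021) obtain 5.2 and allow costs, Giannakopoulos and Hahn (2026) obtain 3, and Huang (2026) obtains 2.645. These results need no shape restriction. Cai and Huang (2013) give an approximation scheme for monotone hazard rates. In each case the error is proportional to total revenue, whereas the lift can be an arbitrarily small fraction of it. Babaioff et al. (2024) study a bundler whose consumer can buy single items from competitors. Displacing those purchases costs that bundler nothing, while it costs our seller the full margin.

We borrow several tools. Treating costs as negative valuations follows Ma and Simchi-Levi (2021). Lemma 4 is a version of the favorite-item bound of Cai et al. (2016), combined with conditioning in the manner of Hart and Nisan (2017). Lemma 5 uses the signed-measure and transport method of Manelli and Vincent (2006) and Daskalakis et al. (2017). Sampling sparsely and then paying for conflicts is familiar from contention resolution (Chekuri et al. 2014). We are not aware of an earlier multiplicative guarantee on the lift that holds for every number of products.

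## 2. Problem Setting and Model Formulation

Product $i\in N=\{1,\dots,n\}$ has cost $c_i$, list price $p_i$ and margin $m_i=p_i-c_i>0$. A risk-neutral consumer wants at most one unit of each product and has additive valuations $v_i$. Write $X_i=v_i-c_i$ and $Q_i(y)=\Pr[X_i>y]$.

**Assumption 1.** *The $X_i$ are independent, $a_i:=Q_i(0)>0$, and on $(0,\infty)$ each $X_i$ has a log-concave density $f_i$. Its law on $(-\infty,0]$ is arbitrary.*

This covers logit, probit, linear and exponential demand, with any additional probability of having no interest in a product. It is in force throughout, except in Proposition 2(d). We take $f_i$ left-continuous. Log-concavity implies that the hazard rate $f_i/Q_i$ is nondecreasing (Bagnoli and Bergstrom 2005).

Let $\eta_i(y)=yf_i(y)/Q_i(y)$, with $\eta_i=0$ for $y\le0$ and $\eta_i=\infty$ where $Q_i=0$. Define
$$q_i=Q_i(m_i),\qquad \varepsilon_i=\eta_i(m_i),\qquad w_i=\int_0^{m_i}yf_i(y)\,dy,\qquad \Pi_0=\sum_i m_iq_i .$$
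These are the purchase probability, the *markup index*, the deadweight loss and the list-price profit. A price with $\varepsilon_i=1$ is optimal for separate selling. Under logit demand with price coefficient $-\beta_i$, the index is $\beta_im_i(1-q_i)$.

For a set $S$, we write $\varepsilon(S)=\sum_{i\in S}\varepsilon_i$ and use parentheses for other sums in the same way. We write $a_S=\prod_{i\in S}a_i$ and $q_S=\prod_{i\in S}q_i$. The letter $C$ denotes an absolute constant.

### 2.1. Mechanism Formulation

A *mechanism* is a closed set of options $(\phi,t)\in[0,1]^n\times\mathbb R$ that contains $(0,0)$ and has $t$ bounded below. An option delivers product $i$ with probability $\phi_i$ and charges $t+c\cdot\phi$. The consumer obtains $u(X)=\max(\phi\cdot X-t)$. The *lift* is $\mathbb E[t]-\Pi_0$.

A *discount mechanism* includes every basket at its list price. A *bundle menu* is a discount mechanism described by finitely many offers $(S,\Delta)$, each selling $S$ for $\Delta$ less than its list price. The consumer may accept any disjoint offers and buy other products at list prices. We define three suprema of the lift:

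- $\mathrm{BUN}_r$, over menus whose bundles have at most $r$ products;
- $\mathrm{OPT}$, over discount mechanisms;
- $\mathrm{GAIN}$, over all mechanisms.

Thus $\mathrm{BUN}_r\le\mathrm{OPT}\le\mathrm{GAIN}$.

Let $\rho(X)=u(X)-\sum_i(X_i-m_i)^+$ be the consumer's gain over list prices. It is nonnegative for a discount mechanism. For every mechanism it satisfies:

**(P)** *In coordinate $i$, $\rho$ is 1-Lipschitz, nondecreasing up to $m_i$ and nonincreasing afterwards.*

The chosen $\phi$ is a subgradient of the convex function $u$, so $\phi_i=\partial_iu$ almost surely on $\{X_i>0\}$. Since $t=\phi\cdot X-u$,
$$\text{lift}\ \le\ J(\rho):=\mathbb E\Big[\sum_iX_i^+\,\partial_i\rho(X)-\rho(X)\Big].\tag{1}$$
Equality holds if no product with $X_i<0$ is ever delivered.

### 2.2. Challenges

The two terms of (1) are new surplus and the part of it conceded to the consumer. They can nearly cancel, so a constant-factor estimate of either term is not enough. Moreover, when purchases are rare, a good menu needs many overlapping bundles, and these cannibalize one another. Finally, a bundle whose indices sum to barely more than one earns much less than its discount. Even a small chance of overlap can then erase its lift.

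### 2.3. Clairvoyant Bound

We first cap excessive margins. Let
$$\mu_i=\sup\{y\le m_i:\eta_i(y)\le2\},\qquad K=\sum_i\big(\mu_iQ_i(\mu_i)-m_iq_i\big).$$
Here $K\ge0$ is the lift from lowering each margin to $\mu_i$. Define
$$g_i(s)=\eta_i(\mu_i-s),\qquad \gamma_i=g_i(0),\qquad V(S)=\int_0^\infty\Big(\sum_{i\in S}g_i(s)-1\Big)^+ds .$$
The function $g_i$ is the markup index after a further discount $s$, and it is nonincreasing.

If $\varepsilon_i\le2$, then $\mu_i=m_i$ and $\gamma_i=\varepsilon_i$. Otherwise, either $\gamma_i=2$, or $\mu_i$ is the lower end of the support of $f_i$ and $\gamma_i=0$. This is because $\eta_i$ is continuous inside the support and diverges at its upper end.

The quantity $V(S)$ bounds what a seller could add at the capped prices if she knew that $S$ was the set of products valued above cost.

**Proposition 1.** *For any $N'\subseteq N$, with $A=\{i\in N':X_i>0\}$,*
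$$\mathrm{OPT}\le 2K+\mathbb E\,V(A)+\sum_{i\notin N'}\int_0^{\mu_i}yf_i(y)\,dy .$$

## 3. Approximation Algorithms

### 3.1. Sampled Bundle Algorithm

Fix an integer $k\ge1$. Let $r=k+1$ and $N'=\{i:\gamma_i\ge1/k\}$. Give each $i\in N'$ the *discount scale*
$$\delta_i=\frac1{\gamma_i}\int_0^\infty g_i(s)\,ds .$$
Number $N'$ in order of nonincreasing scale, and put $\delta_S=\min_{i\in S}\delta_i$.

Call $S\subseteq N'$ *robust* if $\gamma(S)\ge1+\frac1{2k}$, and *fragile* if $1<\gamma(S)<1+\frac1{2k}$. Every set of $r$ or more products is robust. With $j$ ranging over $N'\setminus S$, define
$$\sigma(S)=\prod_{\min S<j<\max S}(1-a_j),\qquad \tau(S)=\prod_{j<\max S}(1-a_j).$$
The algorithm uses the constants
$$\kappa=\frac{e^{-2r}}{4k},\qquad\theta=\frac{\kappa}{2^{r+2}r^3},\qquad\alpha=\frac{\theta\kappa}{12(2k+1)},\qquad\theta'=\frac{\alpha}{16k\,9^k}.$$

It lowers every margin to $\mu_i$ through single-product offers. It then adds one of two menus, with discounts measured from these capped prices.

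- **Robust menu, with probability $1-\theta'$.** Include each robust $S$ with $|S|\le r$ independently with probability $\theta\sigma(S)$. Its discount is $\Delta_S=\delta_S/(6(2k+1))$.
- **Fragile menu, with probability $\theta'$.** Include each fragile $S$ independently with probability $\tau(S)$. Its discount is $\Delta_S=\sup\{s:\sum_{i\in S}g_i(s)>1\}$.

There are $O(n^{k+1})$ candidate bundles, and only single-product demand curves are needed. Let $\mathrm{ALG}_k\le\mathrm{BUN}_{k+1}$ be the expected lift.

#### 3.1.1. Performance Ratios of the Sampled Bundle Algorithm

**Theorem 1.** *Under Assumption 1, for all $n$, all costs, all list prices above cost and all $k\ge1$,*
$$\mathrm{OPT}\ \le\ C^k\,\mathrm{ALG}_k+\sum_{i:\,\varepsilon_i<1/k}w_i .$$
*The last sum is at most $\Pi_0/k$. If every $\varepsilon_i\ge1/k$, it is empty and $\mathrm{ALG}_k\ge C^{-k}\,\mathrm{OPT}$.*

Pairs therefore give a constant fraction when every index is at least one, and triples do when every index is at least one half. The fragile menu alone may lose money. The proof shows that two overlapping fragile bundles always have a robust union, so the robust menu pays for this loss.

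We next compare with mechanisms that may also raise prices. We say that the *standard case* holds if
$$\varepsilon_i=1\quad\text{and}\quad w_i\ge m_iq_i/3\qquad\text{for all }i .$$
Given $\varepsilon_i=1$, the second condition holds if $f_i$ is nonincreasing. It also holds if $f_i$ is the restriction of a log-concave probability density on $\mathbb R$ and $q_i\le1/2$ (Appendix B).

**Theorem 2.** *Under Assumption 1 in the standard case, order the products so that $m_1\ge\dots\ge m_n$, and let*
$$\Lambda=\sum_j m_jq_j\min\Big\{1,\sum_{i<j}q_i\Big\}.$$
*Then $\Lambda/C\le\mathrm{BUN}_2\le\mathrm{GAIN}\le C\Lambda$.*

### 3.2. Exact Solutions and the All-Pairs Menu

Let $L(S,\Delta)$ be the lift of the single offer $(S,\Delta)$ over the capped prices. In this subsection the capped prices are the list prices.

**Theorem 3.** *Under Assumption 1, suppose $n\ge2$, $\varepsilon(N)>1$, and $\varepsilon(N\setminus\{i\})\le1$ for every $i$. Then $\mathrm{OPT}=L(N,\Delta)$ for some $\Delta\le\min_im_i$.*

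In particular, one bundle is exactly optimal among discount mechanisms for two products with $\varepsilon_1=\varepsilon_2=1$. For larger catalogs, define
$$L_{ij}=\max_{0\le\Delta\le\min(m_i,m_j)}L(\{i,j\},\Delta),\qquad H=\sum_{i<j}L_{ij},\qquad\lambda=\sum_iq_i .$$
The *all-pairs menu* offers every pair at its maximizing discount. Let $\mathrm{PAIRS}$ be its lift.

**Theorem 4.** *Under Assumption 1 in the standard case, if $\lambda\le1/6$, then*
$$(1-C\lambda)H\ \le\ \mathrm{PAIRS}\ \le\ \mathrm{GAIN}\ \le\ (1+C\lambda)H .$$

The optimal profit over all mechanisms is thus $\Pi_0+(1+O(\lambda))H$. The error is relative to the gain, and it is uniform in the number of products and in the ratios between their margins. Lotteries, larger bundles and price increases add nothing to the leading term.

## 4. Applications and Comparisons

### 4.1. A Closed Form

Suppose $Q_i(y)=a_ie^{-y/m}$ for $y\ge0$ and all margins equal $m$. This is the limiting shape of logit demand with a common price coefficient and small purchase probabilities.

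A pair discounted by $zm$, with $z\le1$, is accepted with probability $q_iq_je^z(1+z)$. It displaces a list-price sale of each member with probability $q_iq_je^z$. Its lift is therefore $mq_iq_je^zz(1-z)$, which is largest at $z=(\sqrt5-1)/2$. By Theorem 4, as $\lambda\to0$ it is asymptotically optimal to take about $0.618\,m$ off any two products. The gain is about $0.438\,m\sum_{i<j}q_iq_j$.

### 4.2. Inventory

Consider a known sequence of consumers with fixed list prices. Impose the inventory constraints in expectation, as in the clairvoyant program of Ettl et al. Assume that expected list-price demand is strictly below inventory for every product.

Let $Z_0$ be the list-price profit. Let $Z_{k+1}$ and $Z^*$ be the optimal profits from personalized randomized menus of bundles with at most $k+1$ products, and from personalized discount mechanisms. Let $z\ge0$ be optimal inventory multipliers for $Z_{k+1}$.

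**Corollary 1.** *Suppose that at costs $c+z$ all margins are positive, and that every consumer satisfies Assumption 1 and has all indices at least $1/k$. Then $Z^*-Z_0\le C^k(Z_{k+1}-Z_0)$.*

### 4.3. Comparisons

**Proposition 2.**

*(a) $\mathrm{OPT}>0$ if and only if $\varepsilon(N)>1$.*

*(b) If every $\varepsilon_i\le1/k$, then $\mathrm{BUN}_k=0$. Hence the bundle size in Theorem 1 cannot be reduced.*

*(c) There are instances in the standard case where every single offer earns $O(n^{-2})\,\mathrm{OPT}$.*

*(d) Without log-concavity, two independent products can have $\mathrm{OPT}>0$ although no deterministic mechanism has positive lift.*

We have not optimized the constants, and the fractions that our proofs give in Theorems 1 and 2 are far too small to serve as numerical forecasts. The model places no cap on discount depth, and the consumer sees the whole menu. We leave open whether larger bundles give a constant independent of $k$.

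## Appendix A: Proofs of Analytical Results

### A.1. The Lift Guarantee

**Proof of Theorem 1.** We use Proposition 1 and Lemmas 1–3, which are proved below. List $A$ in increasing order, and call a set of consecutive entries of this list a *run*. Then $a_S\sigma(S)$ is the probability that $S$ is a run of $A$, and $a_S\tau(S)$ is the probability that $S$ is an initial segment of $A$. Define
$$R=\sum_{S\text{ robust}}a_S\tau(S)\,\delta_S,\qquad F=\sum_{S\text{ fragile}}a_S\tau(S)\,V(S).$$

*Upper bound.* Let $P$ be the longest initial segment of $A$ that is not robust. Then
$$V(A)\le V(P)+\sum_{j\in A\setminus P}\gamma_j\delta_j .$$
The first term vanishes unless $P$ is fragile. Each $j\in A\setminus P$ ends a robust initial segment of scale $\delta_j$. Since $\gamma_j\le2$, we get $\mathbb EV(A)\le F+2R$.

A product outside $N'$ either has $\varepsilon_i<1/k$ or has no mass on $(0,\mu_i)$. Proposition 1 therefore gives
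$$\mathrm{OPT}\le2K+F+2R+\sum_{i:\,\varepsilon_i<1/k}w_i .\tag{2}$$

*Robust menu.* Let $S$ be robust with $|S|\le r$. By Lemma 1, $\Delta_S\le\min_{i\in S}\mu_i$, and for $s\le\Delta_S$,
$$\sum_{i\in S}g_i(s)\ge\Big(1+\frac1{2k}\Big)\Big(1-\frac1{2(2k+1)}\Big)=1+\frac1{4k}.$$
Lemma 2 gives $L(S,\Delta_S)\ge\kappa a_S\Delta_S$.

For nonempty $I\subseteq S$, the sum of $\sigma(S')a_{S'\setminus I}$ over $S'\supseteq I$ with $|S'|\le r$ is the expected number of such runs, given $I\subseteq A$. It is at most $r^2$. Grouping the sets that meet $S$ by $I=S\cap S'$ yields
$$\sum_{S'\cap S\neq\emptyset,\ |S'|\le r}\sigma(S')\,a_{S'\setminus S}\le2^rr^2 .$$
By Lemma 3 and independent sampling, the expected lift over the capped prices is at least
$$\sum_S\theta\sigma(S)a_S\Delta_S\big(\kappa-2r\theta\,2^rr^2\big)=\alpha\sum_Sa_S\sigma(S)\delta_S ,$$
where both sums run over robust $S$ with $|S|\le r$.

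Map each robust initial segment $U$ of $A$ to its last $\min(|U|,r)$ elements. The image is a robust run of the same scale, and the map is injective. The last expression is thus at least $\alpha R$.

*Fragile menu.* Let $S$ be fragile, so $|S|\le k$. For $j\in S$ and $s<\Delta_S$,
$$g_j(s)>1-\gamma(S\setminus\{j\})>\gamma_j-\tfrac1{2k}\ge\gamma_j/2 .$$
Lemma 1 then gives $\Delta_S\le2\delta_S\le\min_{j\in S}\mu_j$. Lemma 2 gives $L(S,\Delta_S)\ge e^{-2k}a_SV(S)$.

Let $S\ne S'$ be fragile and let $U=S\cup S'$. This set strictly contains one of the two, so $\gamma(U)>1+1/k$ and $U$ is robust. Also $\min(\Delta_S,\Delta_{S'})\le2\delta_U$. If, say, $\max S=\max U$, then every factor of $\tau(U)$ occurs in $\tau(S)$. Hence $\tau(S)\tau(S')\le\tau(U)$.

Each $U$ arises from at most $3^{|U|}\le9^k$ ordered pairs. By Lemma 3, the expected lift of the fragile menu over the capped prices is at least $e^{-2k}F-4k\,9^kR$.

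*Combination.* Since $\theta'\le1/2$,
$$\mathrm{ALG}_k\ \ge\ K+\tfrac12\alpha R+\theta'\big(e^{-2k}F-4k\,9^kR\big)=K+\tfrac14\alpha R+\theta'e^{-2k}F .$$
Both $1/\alpha$ and $e^{2k}/\theta'$ are at most exponential in $k$. Comparing with (2) proves the inequality.

Finally, if $\varepsilon_i\le1$, the hazard rate is at most $\varepsilon_i/m_i$ on $(0,m_i]$. Hence
$$w_i=\int_0^{m_i}\eta_iQ_i\,dy\le\varepsilon_im_iq_i\int_0^1ze^{1-z}\,dz\le\varepsilon_im_iq_i .$$
The additive term is therefore at most $\Pi_0/k$. ∎

**Proof of Proposition 1.** Fix a discount mechanism, so $\rho\ge0$. On $(\mu_i,m_i)$ we have $(yQ_i)'=Q_i-yf_i\le-yf_i/2$. The values $X_i\in(\mu_i,m_i)$ thus contribute at most $2K$ in total to the first term of (1). For $i\notin N'$, the other values contribute at most $\int_0^{\mu_i}yf_i$, by (P).

For $i\in N'$, use $yf_i=\eta_iQ_i$ and Fubini's theorem. The other values contribute $\mathbb E\,G_i$, where
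$$G_i=\int_{(0,X_i^+)\setminus(\mu_i,m_i)}\eta_i(y)\,\partial_i\rho(y,X_{-i})\,dy .$$
This is zero unless $i\in A$. Let $z=\rho(\min(X_i,m_i),X_{-i})-\rho(X)\ge0$.

Below $\min(\mu_i,X_i)$, the derivative lies in $[0,1]$ and integrates to at most $\rho(X)+z$. As $\eta_i$ is nondecreasing, this part of $G_i$ is at most
$$\int_0^{\rho(X)+z}g_i\le\int_0^{\rho(X)}g_i+\gamma_iz .$$
Above $m_i$, the derivative is nonpositive and $\eta_i\ge\gamma_i$, so that part is at most $-\gamma_iz$. Therefore
$$\sum_{i\in N'}G_i-\rho(X)\le\int_0^{\rho(X)}\Big(\sum_{i\in A}g_i(s)-1\Big)ds\le V(A).$$
Taking expectations completes the proof. ∎

**Lemma 1.** *Every product satisfies $a_i\le e^{\gamma_i}Q_i(\mu_i)$, and $yf_i(y)\le2a_i$ on $(0,\mu_i]$. If $\gamma_i>0$, then $0<\delta_i\le\mu_i/2$ and, for $s>0$,*
$$\gamma_i(1-3s/\delta_i)\le g_i(s)\le\gamma_i\delta_i/s .$$

**Proof.** Drop the index. The hazard rate is at most $\gamma/\mu$ on $(0,\mu]$. For $0\le s\le\mu$, it follows that $Q(\mu-s)\le Q(\mu)e^{\gamma s/\mu}$ and $g(s)\le\gamma(1-s/\mu)$. These give the bounds on $a$ and $\delta$, and left-continuity gives $\delta>0$. Also $yf=\eta Q\le2a$. The upper bound on $g$ holds because $g$ is nonincreasing with integral $\gamma\delta$.

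For the lower bound, let $\psi(s)=(\mu-s)f(\mu-s)/(\mu f(\mu))$ for $s<\mu$, and let $\psi=0$ afterwards. This function is log-concave with $\psi(0)=1$. Since $\gamma/\mu\le1/\delta$,
$$\gamma\psi(s)e^{-s/\delta}\le g(s)\le\gamma\psi(s).$$
We may assume $s\le\delta/2$. Suppose $\psi(s)=e^{-b}$ with $b\in(0,\infty]$. Log-concavity gives $\psi(y)\le e^{-by/s}$ for $y\ge s$. Hence $\delta\le s+s/b$, which forces $b\le2s/\delta$. In every case, $g(s)\ge\gamma e^{-3s/\delta}\ge\gamma(1-3s/\delta)$. ∎

The next two lemmas concern menus at the capped prices in which every offer has $\Delta\le\min_{i\in S}\mu_i$. Put $D_i=(\mu_i-X_i)^+$. An offer $b=(S,\Delta)$ is worth $\rho_b=(\Delta-D(S))^+$ to the consumer, and $\rho$ is the largest total worth of disjoint offers.

Given $X_{-i}$, the function $\rho$ is the larger of a constant and a constant minus $D_i$. So $\partial_i\rho$ is the indicator of $(\mu_i-d_i,\mu_i)$, where
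$$d_i=\rho(\mu_i,X_{-i})-\rho(0,X_{-i})\le\mu_i .$$
No product with $X_i<0$ is sold. Thus (1) is an equality:
$$\text{lift}=\sum_i\mathbb E\,\omega_i(d_i)-\mathbb E\rho,\qquad\omega_i(d)=\int_{\mu_i-d}^{\mu_i}yf_i(y)\,dy .\tag{3}$$

**Lemma 2.** *If $\sum_{i\in S}g_i\ge1$ on $[0,\Delta)$, then*
$$L(S,\Delta)\ge\prod_{i\in S}Q_i(\mu_i)\int_0^\Delta\Big(\sum_{i\in S}g_i(s)-1\Big)ds .$$
*The product is at least $e^{-2|S|}a_S$.*

**Proof.** Fix $i\in S$ and let $D'=D(S\setminus\{i\})$, so that $d_i=(\Delta-D')^+$. Then
$$\omega_i(d_i)=\int_0^\Delta\mathbf 1\{s>D'\}\,g_i(s-D')\,Q_i(\mu_i-s+D')\,ds\ge\int_0^\Delta g_i(s)\Pr[D(S)<s\mid D']\,ds .$$
Also $\mathbb E\rho=\int_0^\Delta\Pr[D(S)<s]\,ds$. Substitute both into (3), and use $\Pr[D(S)<s]\ge\prod_{i\in S}Q_i(\mu_i)$. The last claim follows from Lemma 1. ∎

**Lemma 3.** *Write $b\sim b'$ for distinct offers $b=(S,\Delta)$ and $b'=(S',\Delta')$ whose sets intersect. A menu with bundles of at most $r$ products has lift at least*
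$$\sum_bL(b)-2r\sum_b\sum_{b'\sim b}a_{S\cup S'}\min(\Delta,\Delta').$$

**Proof.** Fix a product $i$ in some offer, and evaluate all worths at $(\mu_i,X_{-i})$. If an offer $b$ containing $i$ were made alone, $d_i$ would equal $\rho_b$. Put $o_b=\sum_{b'\sim b}\min(\rho_b,\rho_{b'})$. Let $b^*$ have the greatest worth among offers containing $i$. Every other such offer has $\rho_b\le o_b$.

Take an optimal collection at $X_i=0$ that does not use product $i$. Insert $b^*$ and remove the offers that meet it. This shows that
$$d_i\ge\Big(\rho_{b^*}-\sum_{b'\sim b^*}\rho_{b'}\Big)^+\ge\rho_{b^*}-o_{b^*}.$$
By Lemma 1, $\omega_i$ is nondecreasing and $2a_i$-Lipschitz, and $\omega_i(0)=0$. Hence
$$\sum_{b\ni i}\omega_i(\rho_b)\le\omega_i(d_i)+2a_i\sum_{b\ni i}o_b .$$

The minimum of $\rho_b$ and $\rho_{b'}$ is positive only if $X_j>0$ for all $j\in(S\cup S')\setminus\{i\}$. So $a_i\,\mathbb E\min(\rho_b,\rho_{b'})\le a_{S\cup S'}\min(\Delta,\Delta')$. Now sum over $i$ and apply (3), using $\rho(X)\le\sum_b\rho_b(X)$. ∎

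### A.2. The Unrestricted Gain

From here on, all indices are at most one, so $\mu_i=m_i$. Let $A=\{i:X_i>0\}$. Write $J(\rho)=\sum_SJ_S$, where $J_S$ is the part of the expectation in (1) on the event $A=S$.

In the standard case,
$$a_i\le e\,q_i,\qquad\frac{m_i}{3e}\le\delta_i\le\frac{m_i}2,\qquad\mathbb EX_i^+\le2a_im_i .\tag{4}$$
The lower bound on $\delta_i$ follows from $w_i=\int_0^{m_i}\eta_iQ_i\le a_i\delta_i$. The last bound holds because the hazard rate is at least $1/m_i$ above $m_i$. The others come from Lemma 1.

**Proof of Theorem 2.** Take $k=1$. The robust sets are those with at least two products, so
$$R=\mathbb E\Big[\sum_{i\in A}\delta_i-\max_{i\in A}\delta_i\Big],$$
where an empty maximum is zero. The robust menu gives $\mathrm{BUN}_2\ge\alpha R$.

By Lemma 4 below, GAIN is at most the expected sum of $X_i$ over $A$ with the largest term omitted. Omitting instead the product of largest scale can only increase this sum. By (4), $\mathrm{GAIN}\le6eR$.

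A sum of nonnegative weights minus their maximum is monotone and homogeneous in the weights. By (4), $R$ is therefore within constant factors of
$$\mathbb E\Big[\sum_{i\in A}m_i-\max_{i\in A}m_i\Big]=\sum_jm_ja_j\Big(1-\prod_{i<j}(1-a_i)\Big),$$
with the products ordered by margin. Since $q_i\le a_i\le eq_i$, this is within constant factors of $\Lambda$. ∎

**Lemma 4.** *If every $\varepsilon_i=1$, then for every mechanism and every $S$,*
$$J_S\le\mathbb E\Big[\Big(\sum_iX_i^+-\max_iX_i^+\Big)\mathbf 1\{A=S\}\Big].$$

**Proof.** On $A=S$, the integrand of (1) equals
$$\sum_{i\in S}X_i\partial_iu-u-\sum_{i\in S}m_i\mathbf 1\{X_i>m_i\}.$$
For $S=\emptyset$ the claim follows from $u\ge0$. Otherwise, bound $X_j\partial_ju$ by $X_j$ for every coordinate except the largest.

Fix $i\in S$ and $X_{-i}$ consistent with $A=S$. Coordinate $i$ is positive and largest when it exceeds $s=\max(0,\max_{j\ne i}X_j)$. Since $u\ge0$,
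$$\mathbb E\big[(X_i\partial_iu-u)\mathbf 1\{X_i>s\}\mid X_{-i}\big]\le\int_s^\infty(yf_i-Q_i)\,\partial_iu\,dy\le\int_{m_i}^\infty(yf_i-Q_i)\,dy=m_iq_i .$$
This cancels the conditional expectation of $m_i\mathbf 1\{X_i>m_i\}$. ∎

### A.3. Exact and Asymptotically Exact Solutions

For a function $\rho$ of $X_S$ with property (P), define
$$J^S(\rho)=\mathbb E\Big[\Big(\sum_{i\in S}X_i\partial_i\rho-\rho\Big)\mathbf 1\{X_i>0\ \forall i\in S\}\Big].$$
Let $W_i=\min(X_i,m_i)$ and $\Omega=\prod_{i\in S}(0,m_i]$. On $\Omega$, put $\bar\rho(W)=\mathbb E[\rho\mid W]$. This averages over $X_i>m_i$ in each coordinate with $W_i=m_i$. Both proofs use Lemma 5, which follows them.

**Proof of Theorem 3.** Fix a discount mechanism. For nonempty $S\ne N$, condition on the coordinates outside $S$. Lemma 5(a) gives $J_S\le0$. Also $J_\emptyset\le0$. Since $\rho\ge0$, Lemma 5(b) gives $J_N\le L(N,\Delta^*)$. By (1), the offer $(N,\Delta^*)$ is optimal. ∎

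**Proof of Theorem 4.** Put $m_{ij}=\min(m_i,m_j)$ and $\hat H=\sum_{i<j}q_iq_jm_{ij}$. Apply Lemmas 1 and 2 with discount $\min(\delta_i,\delta_j)/6$. This gives $L_{ij}\ge q_iq_j\min(\delta_i,\delta_j)/12$, so $\hat H\le36eH$. Lemma 3 and (4) give
$$\mathrm{PAIRS}\ge H-4\sum_{i<j}a_ia_jm_{ij}\cdot2\sum_la_l\ge H-8e^3\lambda\hat H .$$

For the upper bound, fix an arbitrary mechanism. Now $\rho$ may be negative, but $\rho=u\ge0$ wherever all $X_i\le m_i$. In particular, $J_\emptyset\le0$.

*Three or more products.* A sum of positive terms minus their maximum is at most the sum of their pairwise minima. Lemma 4 and (4) give
$$\sum_{|S|\ge3}J_S\le\sum_{i<j}2a_ia_jm_{ij}\sum_la_l\le2e^3\lambda\hat H .$$

For $|S|\in\{1,2\}$, let $\rho_S(X_S)$ be the average of $\rho$ over the other coordinates, conditioned on their being nonpositive. It has property (P), and
$$J_S=J^S(\rho_S)\prod_{l\notin S}(1-a_l).$$
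The product lies in $[1/2,1]$, since $\sum_la_l\le e/6$.

*One product.* Define
$$b_i=\big(-\mathbb E[\rho_{\{i\}}\mid X_i>m_i]\big)^+ ,$$
which measures the effective price increase on product $i$. Integrating by parts,
$$J^{\{i\}}(\rho_{\{i\}})=\int_0^\infty(\eta_i-1)\,Q_i\,\rho_{\{i\}}'\,dy-a_i\rho_{\{i\}}(0)\le-\int_{m_i}^\infty\frac{y-m_i}{m_i}\,Q_i\,|\rho_{\{i\}}'|\,dy .$$
Here we used (P), together with $\eta_i\le1$ below $m_i$ and $\eta_i(y)\ge y/m_i$ above it.

On $(m_i,\infty)$, the function $Q_i|\rho'_{\{i\}}|$ is at most $q_i$. Its integral is at least $q_ib_i$, because $\rho_{\{i\}}(m_i)\ge0$. The last integral in the display is therefore at least $q_ib_i^2/(2m_i)$, and
$$J_{\{i\}}\le-\frac{q_ib_i^2}{4m_i}.\tag{5}$$

*Two products.* Let $S=\{i,j\}$. Where $W_i<m_i$ and $W_j<m_j$, we have $\bar\rho_S\ge0$. For $0<X_j<m_j$, property (P) gives $\rho_S(X_i,X_j)\ge\rho_{\{i\}}(X_i)$. So $\bar\rho_S\ge-b_i$ where $W_i=m_i$ and $W_j<m_j$, and symmetrically. Lemma 5(b,c) gives
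$$J_{\{i,j\}}\le L_{ij}+9e^3q_iq_jm_{ij}\Big(\frac{b_i}{m_i}+\frac{b_j}{m_j}\Big).\tag{6}$$

Let $s_i=\sum_{j\ne i}q_jm_{ij}\le\lambda m_i$. The terms involving the $b_i$ in (5) and (6) sum to
$$\sum_i\frac{q_i}{m_i}\Big(9e^3s_ib_i-\frac{b_i^2}4\Big)\le81e^6\sum_i\frac{q_is_i^2}{m_i}\le162e^6\lambda\hat H .$$
Hence $J(\rho)\le H+C\lambda\hat H$. Together with $\hat H\le36eH$, this proves the theorem. ∎

**Lemma 5.** *Let $S$ be nonempty with $\varepsilon_i\le1$ for all $i\in S$, and let $\rho$ have property (P).*

*(a) If $\varepsilon(S)\le1$ and $\rho\ge0$, then $J^S(\rho)\le0$.*

*(b) Suppose $\varepsilon(S)>1\ge\varepsilon(S\setminus\{i\})$ for all $i\in S$. There are $\Delta^*\le\min_{i\in S}m_i$ and a nonnegative measure $M''$ on $\Omega\setminus\{m\}$, both independent of $\rho$, such that*
$$J^S(\rho)\le L(S,\Delta^*)-\int\bar\rho\,dM'' .$$

*(c) In the standard case with $S=\{i,j\}$, this measure satisfies*
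$$M''\{W_i=m_i\}\le9e^3q_iq_j\min(m_i,m_j)/m_i .$$

**Proof.** Let $\pi_i$ be the law of $W_i$ restricted to $(0,m_i]$. Let $\nu_i$ have an atom $\varepsilon_iq_i$ at $m_i$ and equal the Stieltjes measure $-d(yf_i)$ on $(0,m_i)$. Its total mass is zero. The monotone hazard rate gives $Q_i\,d\eta_i\ge f_i\,dy$. Hence, on $(0,m_i)$,
$$\nu_i=\eta_if_i\,dy-Q_i\,d\eta_i\le(\eta_i-1)f_i\,dy\le0 .$$

Above $m_i$, we have $yf_i\,\partial_i\rho\le\varepsilon_iQ_i\,\partial_i\rho$. Integrating by parts on both sides of $m_i$ gives
$$J^S(\rho)\le\int\bar\rho\,dM,\qquad M=\sum_{i\in S}\nu_i\otimes\pi_{-i}-\pi ,$$
where $\pi=\bigotimes_{i\in S}\pi_i$. Equality holds when $\rho$ depends only on $W$. In particular, writing $D=D(S)$,
$$L(S,\Delta)=\int(\Delta-D)^+dM\qquad\text{for }\Delta\le\min_{i\in S}m_i .$$
On the face where exactly the coordinates in $T$ equal their margins, $M\le(\varepsilon(T)-1)\pi$. This proves (a).

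In (b), $M$ has an atom $h=(\varepsilon(S)-1)q_S$ at the corner $m$. Elsewhere it equals $-M^-$ for a nonnegative measure $M^-$. Let $l$ have the smallest margin in $S$. The edge on which all other coordinates equal their margins, including the corner, has $M$-mass
$$a_l\,q_{S\setminus\{l\}}\big(\varepsilon(S\setminus\{l\})-1\big)\le0 .$$
Thus $M^-\{D\le m_l\}\ge h$. We can therefore choose $\Delta^*\le m_l$ and a measure $0\le M'\le M^-$ of mass $h$ that equals $M^-$ on $\{D<\Delta^*\}$ and vanishes on $\{D>\Delta^*\}$. Then $L(S,\Delta^*)=\int D\,dM'$. Put $M''=M^--M'$.

By (P), lowering a coordinate from above $m_i$ to $W_i<m_i$ reduces $\rho$ by at most $D_i$. Averaging gives $\bar\rho(W)\ge\bar\rho(m)-D$. It follows that
$$\int\bar\rho\,dM=\int\big(\bar\rho(m)-\bar\rho\big)dM'-\int\bar\rho\,dM''\le L(S,\Delta^*)-\int\bar\rho\,dM'' ,$$
which proves (b).

In (c), $M$ equals $q_i\nu_j$ on the edge $\{W_i=m_i,\ W_j<m_j\}$. This edge thus has $M^-$-mass $q_iq_j=h$, and so
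$$M''\{W_i=m_i\}=M'\{D_i>0\}.$$
If $m_i\le m_j$, the bound $h$ suffices. Otherwise, since $\Delta^*\le m_j$ and $\nu_j$ has total mass zero,
$$M'\{D_i>0\}\le M^-\{0<D_i\le m_j\}=a_j\,Q_i(m_i-m_j)\big(1-g_i(m_j)\big)\le\frac{3a_ia_jm_j}{\delta_i}.$$
The last step uses Lemma 1, and (4) completes the proof. ∎

## Appendix B: Supplemental Results

### B.1. Sufficient Conditions for the Standard Case

Drop the index and let $\varepsilon=1$, so $f(m)=q/m$. If $f$ is nonincreasing, then $w\ge f(m)m^2/2=mq/2$.

Suppose instead that $f$ extends to a log-concave probability density and $q\le1/2$. The distribution function $\Phi$ of the extension is log-concave (Bagnoli and Bergstrom 2005). With $s=q/(1-q)\le1$, this gives $\Phi(m-zm)\le(1-q)e^{-sz}$. Hence
$$w=\int_0^m\big(\Phi(m)-\Phi(y)\big)dy\ge(1-q)\,m\Big(\frac s2-\frac{s^2}6\Big)\ge\frac{mq}3 .$$

### B.2. Inventory and Comparisons

**Proof of Corollary 1.** Let $s>0$ be the vector of inventory less expected list-price demand. Randomization makes the menu problem convex, and $s>0$ is Slater's condition. Hence the multipliers $z$ exist and
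$$Z_{k+1}-Z_0=z\cdot s+\sum_t\mathrm{BUN}^t_{k+1},$$
where the lift of consumer $t$ is computed at costs $c+z$. Weak duality gives $Z^*-Z_0\le z\cdot s+\sum_t\mathrm{OPT}^t$ at the same costs. Apply Theorem 1 to each consumer. ∎

**Proof of Proposition 2.** (a) If $\varepsilon(N)\le1$, Proposition 1 with $N'=N$ gives $\mathrm{OPT}=0$. Suppose $\varepsilon(N)>1$. If some $\varepsilon_i>2$, then $K>0$. Otherwise, Lemma 2 gives $L(N,\Delta)>0$ for small $\Delta$, because each $g_i$ is right-continuous.

(b) For any bundle menu, $\partial_i\rho=0$ above $m_i$. Fubini's theorem gives
$$\mathbb E[X_i^+\partial_i\rho]\le\varepsilon_i\,\mathbb E\big[\rho(X)-\rho(\min(X_i,0),X_{-i})\big].$$
The difference is at most the worth of the accepted offer containing $i$, and it is zero if there is none. These differences sum to at most $k\rho(X)$, so $J(\rho)\le0$. With $k+1$ products of index $1/k$, part (a) gives $\mathrm{OPT}>0=\mathrm{BUN}_k$.

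(c) Let $m_i=1$. Let $X_i$ be exponential with mean one with probability $a\le1/2$, and equal to $-n$ otherwise. An offer of one product, or an offer priced at or below cost, has no positive lift. Any other offer is accepted only if all its products have $X_i>0$. Its lift is at most $|S|a^{|S|}\le2a^2$. When $na$ is a small enough constant, Theorem 4 and Section 4.1 give $\mathrm{OPT}\ge n^2a^2/C$.

(d) Take zero costs and $\zeta=1/100$. Let $v_1$ be uniform on $\{2,5\}$ and $v_2$ uniform on $\{2\zeta,5\zeta\}$, with ties broken for the seller. The list prices $5$ and $5\zeta$ earn $2.5+2.5\zeta$. Adding the lottery $(\zeta,1)$ at price $7\zeta$ and the pair at price $5+2\zeta$ earns $2.5+2.75\zeta$.

Now consider a deterministic mechanism. If some type with $v_1=2$ receives product 1, then no type pays more than $2+10\zeta$. If no such type receives it and some type with $v_1=5$ does not either, profit is at most $1.25+5\zeta$. Otherwise, the allocation of product 1 depends only on $v_1$. Given $v_1$, the seller then faces a single-product problem for product 2, whose optimal profit is $2.5\zeta$. In every case, profit is at most $2.5+2.5\zeta$. ∎
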